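# Learning With Selected Features: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning with selected features (LSF) fits a few translates of a radial kernel by unregularized least squares. Lin, Fang, and Chang stated that its probability of failure has a phase transition at the minimax rate, up to a logarithm. We give a short proof that uses neither covering numbers nor spherical harmonics, and that removes the logarithm. The printed theorem needs correction: its upper bound fails for the link function $2+\cos\sqrt t$, and its lower bound cannot hold for arbitrarily large tolerances. We prove the upper bound under a determinant condition satisfied by Gaussians, multiquadrics, inverse multiquadrics, and generic link functions. If the features may have different widths, we prove it for every link function originally allowed.**

***Index Terms*—Clipped least squares, flat limit, learning theory, selected features, uniqueness set.**

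## I. Introduction

Kernel regression on $m$ observations ordinarily requires solving a linear system of order $m$. Subsampling lowers the cost by retaining only $n\ll m$ translates of the kernel. Lin, Fang, and Chang [1] proposed to drop the penalty as well, so that $n$ alone balances bias and variance. Their main result [1, Th. 2] concerns regression functions of smoothness $r$ in $d$ variables. It says that this method misses a tolerance $\varepsilon$ with constant probability when $\varepsilon\lesssim m^{-2r/(2r+d)}$, and with probability $e^{-\Theta(m\varepsilon)}$ when $\varepsilon\gtrsim(m/\log m)^{-2r/(2r+d)}$.

Their proof draws on several substantial results. The approximation estimate uses Maiorov's representation of polynomials by radial functions [2], which rests on Gegenbauer polynomials and spherical harmonics. The sample estimate combines the pseudodimension, an entropy theorem [3], and two concentration inequalities. The lower bounds are quoted from [4].

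The proof below imports only Jackson's theorem on polynomial approximation and Hoeffding's lemma for a single bounded variable. Our contributions are twofold.

1) We replace the empirical process argument by one Gaussian integral, and the representation theorem by a finite difference formula. The resulting bounds have no logarithm.
2) We show that [1, Th. 2] is false as printed, so that it cannot be proved verbatim. We repair it in two ways, one keeping the algorithm and the other keeping the whole class of kernels.

Section II describes the algorithm and the condition on the kernel. Section III states the main results. Section IV discusses earlier work, and Section V concludes. The appendices contain all proofs.

## II. Learning With Selected Features

Let $\mathbb B^d$ be the closed unit ball, and let $\mathcal P_s$ be the real polynomials of degree at most $s$ in $d$ variables. The centers in [1] are specified through a space $\mathcal Q_{2s}$ of dimension $T_s$. We need only the inclusions $\mathcal P_s\subseteq\mathcal Q_{2s}\subseteq\mathcal P_{2s}$. A *uniqueness set* is a set $\Theta\subset\mathbb B^d$ of $T_s$ points on which no nonzero element of $\mathcal Q_{2s}$ vanishes identically.

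*Definition 1:* A link function $\phi:\mathbb R_+\to\mathbb R_+$ is *$s$-admissible* if its derivatives of orders $1,\dots,s+1$ are bounded and $\phi^{(k)}(0)\ne0$ for $0\le k\le s$.

These are the kernel hypotheses of [1]. The algorithm is as follows.

> **Algorithm 1** LSF [1]
>
> *Input:* A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, integers $s,n$ with $T_s\le n<T_{s+1}$, and $\delta>0$.
>
> *Step 1:* Fix centers $\alpha_1,\dots,\alpha_n$ that include a uniqueness set $\Theta$.
>
> *Step 2:* Fix an $s$-admissible $\phi$, and put $\mathcal H_\delta=\operatorname{span}\{\phi(\delta\|\cdot-\alpha_j\|^2):1\le j\le n\}$.
>
> *Output:* A minimizer $f_{\mathbf z,n,\delta}$ of $\sum_i(f(x_i)-y_i)^2$ over $\mathcal H_\delta$.

Any measurable choice of minimizer is allowed, and the kernel matrix may be singular. Note that $n\le(2s+3)^d$. Throughout, we write
$$\ell=\lfloor s/2\rfloor,\qquad \Phi(x)=\phi(\|x\|^2).$$

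*Definition 2:* The link $\phi$ is *$s$-nondegenerate* if the matrix $W=\big(\partial^{\beta+\gamma}\Phi(0)\big)_{|\beta|,|\gamma|\le\ell}$ is invertible.

The next theorem, proved in Appendix A, shows that this condition is mild.

*Theorem 1:* The links $e^{-u}$, $(1+u)^{1/2}$, and $(1+u)^{-b}$ with $b>0$ are $s$-admissible and $s$-nondegenerate for all $s$ and $d$. In general, $\phi$ is $s$-nondegenerate unless $(\phi(0),\dots,\phi^{(\ell)}(0))$ lies in a fixed set of Lebesgue measure zero.

The only other link recommended in [1] is the logistic function. In its standard form it has $\phi''(0)=0$, so it already falls outside [1, Th. 2] for $s\ge2$.

## III. Theoretical Behaviors

The observations are drawn independently from a distribution $\rho$ on $\mathbb B^d\times[-M,M]$. Let $\rho_X$ be its marginal, $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$, and $f_\rho(x)=\int y\,d\rho(y|x)$ the regression function. Thus $\|f_\rho\|_\infty\le M$, where $\|\cdot\|_\infty$ is the supremum norm on $\mathbb B^d$. We write $\pi_M$ for clipping to $[-M,M]$.

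Let $r=r_0+r_1$, where $r_0\ge0$ is an integer and $0<r_1\le1$. For $c_0>0$, the class $\mathrm{Lip}^{(r,c_0)}$ consists of the functions with $|\partial^\beta f(x)-\partial^\beta f(x')|\le c_0\|x-x'\|^{r_1}$ for all $|\beta|=r_0$.

*Assumption 1:* $f_\rho\in\mathrm{Lip}^{(r,c_0)}$.

The worst-case probability of failure is
$$\mathsf P_m(\varepsilon)=\sup_\rho\ \mathrm{Prob}\{\|\pi_Mf_{\mathbf z,n,\delta}-f_\rho\|_\rho^2>\varepsilon\},$$
where $\rho$ ranges over all distributions satisfying Assumption 1. Our main result is proved in Appendix B.

*Theorem 2:* There is a constant $A=A(M,r,c_0,d)>0$ with the following property. Fix $A'\ge A$ and $\varepsilon_0<4M^2$. There are positive constants $C_1,\dots,C_4$, depending only on $M,r,c_0,d,A'$ and, for $C_3$, on $\varepsilon_0$, such that the thresholds
$$\varepsilon_m^-=C_1m^{-2r/(2r+d)}\ \le\ \varepsilon_m^+=C_2m^{-2r/(2r+d)}\tag{1}$$
satisfy the following statements for Algorithm 1.

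(a) If $0<\varepsilon<\varepsilon_m^-$ and $\delta>0$, then $\mathsf P_m(\varepsilon)\ge1/16$.

(b) If $\varepsilon_m^+\le\varepsilon\le\varepsilon_0$ and $\delta>0$, then $\mathsf P_m(\varepsilon)\ge e^{-C_3m\varepsilon}$.

(c) Let $A\varepsilon^{-1/(2r)}\le s\le A'\varepsilon^{-1/(2r)}$, and let $\phi$ be $s$-nondegenerate. There is $\delta^*\in(0,1/4)$, independent of $m$ and $\rho$, such that
$$\mathsf P_m(\varepsilon)\le e^{-C_4m\varepsilon}\qquad\text{whenever }\varepsilon\ge\varepsilon_m^+\text{ and }0<\delta\le\delta^*.$$

The constants $A,A'$ make explicit the relation $s\sim\varepsilon^{-1/(2r)}$ of [1]. The number $\delta^*$ is chosen after $s$, the link, and the centers. The threshold $\varepsilon_m^+$ improves on the bound $C_2(m/\log m)^{-2r/(2r+d)}$ given there.

Theorem 2 has two restrictions that are absent from [1], and neither can simply be deleted. The restriction $\varepsilon\le\varepsilon_0$ in (b) appears because clipping forces $\mathsf P_m(\varepsilon)=0$ for $\varepsilon\ge4M^2$.

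The restriction on $\phi$ is more significant. The link $2+\cos\sqrt t$ is $s$-admissible for every $s$. Yet for $d=1$ it gives
$$\mathcal H_\delta\subseteq\operatorname{span}\{1,\ \cos(\sqrt\delta\,x),\ \sin(\sqrt\delta\,x)\},$$
however many centers are used. A similar obstruction exists in every dimension.

*Proposition 1:* For every $d\ge1$ there are a link, $s$-admissible for all $s$, and a number $\varepsilon_1(M,r,c_0,d)>0$ with the following property. For any fixed centers, any $\delta>0$, and any $\varepsilon<\varepsilon_1$, we have $\mathsf P_m(\varepsilon)\to1$ as $m\to\infty$.

This contradicts the upper bound in [1, Th. 2]. The obstruction disappears if the features need not share one width.

*Proposition 2:* Let $\phi$ be any $s$-admissible link. For each $\delta>0$, one can select, independently of the data, at most $n$ of the functions
$$\phi(j\delta\|\cdot-\theta\|^2),\qquad 1\le j\le\ell+1,\quad\theta\in\Theta,$$
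so that least squares on their span satisfies all of Theorem 2 without the nondegeneracy hypothesis.

Both propositions are proved in Appendix C, which is not needed for Theorem 2. The logarithm also disappears from [1, Corollaries 1 and 2].

*Corollary 1:* Let Assumption 1 hold and let $\phi$ be $s$-nondegenerate. There are $\delta^*\in(0,1/4)$, independent of $m$ and $\rho$, and $\tilde C=\tilde C(M,r,c_0,d)$ such that, for $0<\delta\le\delta^*$ and $0<\zeta<1$,
$$\|\pi_Mf_{\mathbf z,n,\delta}-f_\rho\|_\rho^2\le\tilde C\Big(\frac{n+\log(1/\zeta)}m+n^{-2r/d}\Big)$$
with probability at least $1-\zeta$. If $n\sim m^{d/(2r+d)}$, the worst-case expectation of the left side has exact order $m^{-2r/(2r+d)}$.

## IV. Related Work and Discussion

The classical distribution-free analysis of clipped least squares [5, Th. 11.3] uses covering numbers and loses a logarithm, as does [1]. The closest result to our sample estimate, Theorem 3 below, is due to Mourtada, Vaškevičius, and Zhivotovskiy [6]. They remove the logarithm in expectation by a leave-one-out argument akin to one of Forster and Warmuth. That result does not give the exponential tail in Theorem 2. Indeed, they show that the excess risk over the best linear predictor can be of constant order with constant probability. Theorem 3 is consistent with their example because it pays for the uniform approximation error. For the same reason, it does not settle the logarithm in their high-probability excess risk bound, which remains the benchmark in [7]. We know of no earlier statement of Theorem 3, and of no other proof or correction of [1, Th. 2].

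The ingredients of Theorem 3 have precedents. Integrating an exponential moment against a Gaussian is the method of mixtures [8]. Shifting the Gaussian and applying Jensen's inequality is the PAC-Bayesian argument, used for least squares in [9] and [10]. The identity for deleting one point from a Gram determinant underlies volume sampling [11]. Using one normalization identity at several sample sizes recalls [12]. What joins these ideas here is the use of *complex* coefficients. The Gaussian normalization is then a determinant instead of its square root, so the deletion identity applies directly.

The approximation estimate belongs to the theory of flat limits begun by Driscoll and Fornberg [13]. The matrix $W$ is, up to normalization, the Wronskian of that theory, where its role and that of polynomial unisolvence are well known [14]. Our counterexample adds a constant to a Bessel kernel of the kind studied in [15]. The exceptional behavior of those kernels is known, and we only draw its consequence for [1]. The faulty step in [1] is the approximation estimate [1, Th. 4]: whenever its conclusion holds, Theorem 3 yields Theorem 2(c). Our account of [1] is based on its main text; we have not consulted its supplement.

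The remaining arguments are standard. The lower bounds follow Le Cam and Assouad [16], in the accuracy–confidence form of [17]. The signature argument for multiquadrics follows Micchelli [18]. Varying a width to isolate Taylor coefficients is a familiar device in network approximation [19].

## V. Conclusion

The learning rate of LSF follows from two facts. Flat nondegenerate kernels reproduce polynomials, and clipped least squares on $n$ features has sample error $O(n/m)$ with an exponential tail. Together they locate the phase transition up to constants. Like [1], we give no quantitative lower bound on $\delta^*$.

## Appendix A: Proof of Theorem 1

Admissibility is immediate. On $\mathcal P_\ell$, consider the bilinear form $B(p,q)=[p(-\partial)q(\partial)\Phi](0)$. It is symmetric because $\Phi$ is even, and its matrix is $W$ up to the signs of rows.

For $t>0$ we have $e^{-t\|x\|^2}=E\,e^{i\omega\cdot x}$ with $\omega\sim N(0,2tI)$. The form of this Gaussian therefore satisfies $B_t(q,q)=E|q(i\omega)|^2>0$ for $q\ne0$. Now put $u=\|x\|^2$ in
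$$(1+u)^{-b}=\frac1{\Gamma(b)}\int_0^\infty e^{-tu}e^{-t}t^{b-1}dt,$$
$$(1+u)^{1/2}=1+\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tu})e^{-t}t^{-3/2}dt,$$
and differentiate under the integrals. This is legitimate because, for bounded $x$, derivatives of $e^{-t\|x\|^2}$ of positive order are $O(t)$ as $t\to0$ and grow at most polynomially in $t$.

In the first case $B$ is positive definite. In the second it is negative definite on the hyperplane $\{q:q(0)=0\}$, while $B(1,1)=1$. It then has $\dim\mathcal P_\ell-1$ negative eigenvalues and one positive eigenvalue. In both cases $W$ is invertible.

Finally, $\det W$ is a polynomial in $\phi(0),\dots,\phi^{(\ell)}(0)$. It does not vanish for the Gaussian, so its zero set has measure zero. ∎

## Appendix B: Proof of Theorem 2 and Corollary 1

We prove an oracle inequality, an approximation estimate, and a testing bound. The two classical results we use are the following.

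*Hoeffding's lemma* [20]: If $Y$ takes values in an interval of length one, then $Ee^{t(Y-EY)}\le e^{t^2/8}$ for all real $t$.

*Jackson's theorem* [21]: If $f\in\mathrm{Lip}^{(r,c_0)}$ and $\|f\|_\infty\le M$, then $\operatorname{dist}(f,\mathcal P_\ell)\le C_J(\ell+1)^{-r}$ for all $\ell\ge0$, where $C_J=C_J(M,r,c_0,d)$. Here and below, $\operatorname{dist}$ refers to $\|\cdot\|_\infty$.

*Theorem 3:* Let $\mathcal H$ be spanned by bounded measurable real functions $v_1,\dots,v_n$, and let $f_{\mathbf z}$ be a least squares estimator in $\mathcal H$. For every $h\in\mathcal H$,
$$E\exp\Big\{\frac{m\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2}{160M^2}\Big\}\le\exp\Big\{6n+\frac{2m\|h-f_\rho\|_\infty^2}{M^2}\Big\}.\tag{2}$$

*Proof:* Rescale so that $M=1/2$. Put $R=\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2$ and $a=\|h-f_\rho\|_\infty$. We must show that $Ee^{mR/40}\le e^{6n+8ma^2}$. Since $R\le1$, we may assume $m\ge4n$.

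Let $k=\lceil m/2\rceil$ and $v=(v_1,\dots,v_n)^T$, and fix $\eta>0$. For $c\in\mathbb C^n$ and $1\le t\le m$, define
$$g_c=\sum_jc_jv_j,\qquad\psi(c)=\int\big(1-e^{-|g_c|^2/4}\big)d\rho_X,$$
$$G_t=\eta I+\sum_{i\le t}v(x_i)v(x_i)^T,\qquad p_t(c)=\frac{\det G_t}{(4\pi)^n}\,e^{-c^*G_tc/4}.$$
Then $c^*G_tc=\eta\|c\|^2+\sum_{i\le t}|g_c(x_i)|^2$, and $p_t$ is a probability density on $\mathbb C^n=\mathbb R^{2n}$.

*Step 1: Delete observations.* A superscript $(i)$ means that $x_i$ is omitted. We have $\det G_t^{(i)}=(1-v(x_i)^TG_t^{-1}v(x_i))\det G_t$ and
$$\sum_{i\le t}v(x_i)^TG_t^{-1}v(x_i)=\operatorname{tr}(I-\eta G_t^{-1})\le n.$$
Hence $(t-n)\det G_t\le\sum_{i\le t}\det G_t^{(i)}$, or equivalently
$$(t-n)\,p_t(c)\le\sum_{i\le t}p_t^{(i)}(c)\,e^{-|g_c(x_i)|^2/4}.$$
The two factors in each summand are independent. For $t>m/2$ we have $t-n\ge m/4$, and so
$$Ep_t(c)\le\frac t{t-n}\,(1-\psi(c))\,Ep_{t-1}(c)\le e^{4n/m-\psi(c)}\,Ep_{t-1}(c).$$
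Applying this $k$ times gives $e^{k\psi(c)}Ep_m(c)\le e^{4n}Ep_{m-k}(c)$. Integration in $c$ yields
$$E\int e^{k\psi(c)}p_m(c)\,dc\le e^{4n}.\tag{3}$$

*Step 2: Average over the outputs.* Let $\mu$ be the centered Gaussian measure with density $\pi^{-n}\det G_m\,e^{-c^*G_mc}$. Put $u_i=y_i-h(x_i)$ and
$$Z=\int\exp\Big\{k\psi(c)+2\sum_{i\le m}u_i\operatorname{Re}g_c(x_i)\Big\}d\mu(c).$$
For $g=g_c(x_i)$, Hoeffding's lemma gives
$$E\big[e^{2u_i\operatorname{Re}g}\mid x_i\big]\le e^{|g|^2/2+2a|g|}\le e^{3|g|^2/4+4a^2}.$$
The outputs are independent given the inputs, and the product of these bounds is at most $\exp\{\frac34c^*G_mc+4ma^2\}$. By (3),
$$EZ\le4^ne^{4ma^2}\,E\int e^{k\psi(c)}p_m(c)\,dc\le e^{6n+4ma^2}.\tag{4}$$

*Step 3: Shift to the estimator.* Write $f_{\mathbf z}-h=g_b$ with $b\in\mathbb R^n$. Minimality gives $\sum_i(u_i-g_b(x_i))^2\le\sum_iu_i^2$, that is,
$$2\sum_iu_ig_b(x_i)-b^TG_mb\ge-\eta\|b\|^2.$$
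The substitution $c=b+w$ therefore yields
$$Z\ge e^{-\eta\|b\|^2}\int e^{k\psi(b+w)+L(w)}d\mu(w),$$
where $L$ is real-linear and so has $\mu$-mean zero.

At each point, one of $|g_b+g_w|$ and $|g_b-g_w|$ is at least $|g_b|$. Thus $\psi(b+w)+\psi(b-w)\ge\psi(b)$. By Jensen's inequality and the symmetry of $\mu$,
$$Z\ge\exp\{m\psi(b)/4-\eta\|b\|^2\}.$$
Since $b$ does not depend on $\eta$, we may let $\eta\downarrow0$. Monotone convergence and (4) give
$$Ee^{m\psi(b)/4}\le e^{6n+4ma^2}.$$

Finally, $|\pi_Mf_{\mathbf z}-f_\rho|\le\min\{1,|g_b|\}+a$, and $\min\{1,u\}\le5(1-e^{-u/4})$ for $u\ge0$. Hence $R\le10\psi(b)+2a^2$, and the claim follows. ∎

We next estimate the approximation error.

*Theorem 4:* Let $\phi$ in Algorithm 1 be $s$-nondegenerate. There is $\delta^*\in(0,1/4)$ such that, for all $0<\delta\le\delta^*$ and all $f\in\mathrm{Lip}^{(r,c_0)}$ with $\|f\|_\infty\le M$,
$$\operatorname{dist}(f,\mathcal H_\delta)\le C_5(s+1)^{-r},\qquad C_5=2^rC_J+1.\tag{5}$$

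*Proof:* Put $\tau=\sqrt\delta\le1$. Implied constants may depend on $\phi,s,d,\Theta$, but not on $\tau$ or $x\in\mathbb B^d$.

No nonzero element of $\mathcal P_s$ vanishes on $-\Theta$, so the evaluations at these points span the dual of $\mathcal P_s$. For each multi-index $\beta$ there are thus weights with
$$\sum_{\theta\in\Theta}w_{\beta,\theta}P(-\theta)=\partial^\beta P(0)\qquad\text{for all }P\in\mathcal P_s.\tag{6}$$
For $|\beta|\le\ell$, apply (6) to the Taylor polynomial of degree $s$ of $y\mapsto\Phi(\tau x+\tau y)$. This gives
$$\sum_{\theta\in\Theta}w_{\beta,\theta}\,\phi(\delta\|x-\theta\|^2)=\tau^{|\beta|}(\partial^\beta\Phi)(\tau x)+O(\tau^{s+1}).$$
As $s\ge2\ell$, the function $(\partial^\beta\Phi)(\tau x)$ lies within $O(\tau^{\ell+1})$ of $\mathcal H_\delta$.

Let $|\gamma|\le\ell$. Since $W$ is invertible, some fixed combination $F$ of the $\partial^\beta\Phi$, $|\beta|\le\ell$, has $x^\gamma$ as its Taylor polynomial of degree $\ell$ at $0$. Then $F(\tau x)=\tau^{|\gamma|}x^\gamma+O(\tau^{\ell+1})$, and $F(\tau x)$ lies within $O(\tau^{\ell+1})$ of $\mathcal H_\delta$. Dividing by $\tau^{|\gamma|}$, we obtain
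$$\operatorname{dist}(x^\gamma,\mathcal H_\delta)\to0\quad\text{as }\delta\to0,\qquad|\gamma|\le\ell.\tag{7}$$

A best approximation to $f$ from $\mathcal P_\ell$ has norm at most $2M$, so its coefficients are bounded independently of $f$. By (7), it lies within $(s+1)^{-r}$ of $\mathcal H_\delta$ for all small $\delta$, uniformly in $f$. Jackson's theorem and $\ell+1\ge(s+1)/2$ now give (5). ∎

For the lower bounds, fix distinct points $\xi_1,\dots,\xi_N\in\mathbb B^d$ and $0<t\le M$. For $\sigma\in\{\pm1\}^N$, define $\rho_\sigma$ by taking $x$ uniform on these points and $y\in\{\pm M\}$ with $E[y\mid x=\xi_j]=\sigma_jt$. Given an estimator $f_{\mathbf z}$, let $S$ be the fraction of indices with $\sigma_jf_{\mathbf z}(\xi_j)\le0$. Its squared error under $\rho_\sigma$ is at least $t^2S$.

*Lemma 1:* For every estimator, some $\sigma$ satisfies
$$E_\sigma S\ge\frac14\Big(1-\frac{t^2}{M^2N}\Big)^{2m}.$$

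*Proof:* Let $P,P'$ be the laws of the sample for two sign vectors that differ only at $j$. The two probabilities of a mistake at $j$ sum to at least $\sum_{\mathbf z}\min\{P,P'\}$. By the Cauchy–Schwarz inequality and independence,
$$\sum_{\mathbf z}\min\{P,P'\}\ge\frac12\Big(\sum_{\mathbf z}\sqrt{PP'}\Big)^2=\frac12\Big(1-\frac{1-\sqrt{1-t^2/M^2}}N\Big)^{2m}.$$
Use $\sqrt{1-u}\ge1-u$, and average over $j$ and $\sigma$. ∎

*Proof of Theorem 2:* (a) Let $q=\lceil m^{1/(2r+d)}\rceil$, and take the $N=q^d$ points of the grid $(q\sqrt d)^{-1}\{1,\dots,q\}^d$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$ and support in $\{\|x\|<1/(2\sqrt d)\}$. Put
$$t=\kappa q^{-r},\qquad f_\sigma(x)=t\sum_j\sigma_j\chi(q(x-\xi_j)).$$
The summands have disjoint supports. By scaling, the derivatives of $f_\sigma$ of order $r_0$ are $r_1$-Hölder with constant at most $C(r,d)\kappa$. Choose $0<\kappa\le M/2$ so that this is at most $c_0$. Then $\rho_\sigma$ satisfies Assumption 1 with regression function $f_\sigma$.

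Since $mt^2\le M^2N/4$, Lemma 1 and Bernoulli's inequality give $E_\sigma S\ge1/8$ for some $\sigma$. As $S\le1$, we have $S>1/16$ with probability at least $1/16$. Because $q\le2m^{1/(2r+d)}$, this proves (a) with $C_1=4^{-r}\kappa^2/16$.

(b) We shall take $C_2\ge M^2$. Then $C_2\ge C_1$ and $m\varepsilon\ge M^2$.

If $\varepsilon\le M^2/4$, apply Lemma 1 with $N=1$, $t^2=2\varepsilon$, and the constant regression functions $\pm t$. Now $S\in\{0,1\}$, so
$$\mathsf P_m(\varepsilon)\ge\tfrac14(1-2\varepsilon/M^2)^{2m}\ge\tfrac14e^{-8m\varepsilon/M^2}\ge e^{-10m\varepsilon/M^2}.$$

If $M^2/4<\varepsilon\le\varepsilon_0$, choose $p\in(0,1)$ with $4M^2(1-p)^2>\varepsilon_0$. Let $\rho_X$ be the point mass at a center $\theta\in\Theta$. Let $y=M$ with probability $p$, and $y=-M$ otherwise. With probability $p^m$ every output equals $M$. On that event $f_{\mathbf z,n,\delta}(\theta)=M$, because $\phi(0)\ne0$, and the squared error is $4M^2(1-p)^2>\varepsilon$. Thus (b) holds with $C_3=M^{-2}\max\{10,4\log(1/p)\}$.

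(c) Set $A=(1280\,C_5^2)^{1/(2r)}$. Theorem 4 supplies $h\in\mathcal H_\delta$ with $\|h-f_\rho\|_\infty^2\le\varepsilon/1280$. Since $s\ge1$ and $\varepsilon\ge\varepsilon_m^+$,
$$n\le(5s)^d\le(5A')^d\varepsilon^{-d/(2r)}\le(5A')^dC_2^{-(2r+d)/(2r)}\,m\varepsilon.$$
Choose $C_2\ge M^2$ so large that this implies $6n\le m\varepsilon/(640M^2)$. Markov's inequality and (2) give
$$\mathsf P_m(\varepsilon)\le\exp\Big\{\frac{m\varepsilon}{M^2}\Big(\frac1{640}+\frac1{640}-\frac1{160}\Big)\Big\}=e^{-m\varepsilon/(320M^2)}.\qquad∎$$

*Proof of Corollary 1:* Insert (5) into (2), and use $n\le3^d(s+1)^d$. Markov's inequality gives the first assertion. Jensen's inequality bounds the expected error by $\tilde C(n/m+n^{-2r/d})$. Theorem 2(a) bounds its worst-case value below by $\varepsilon_m^-/16$. ∎

## Appendix C: Proof of Propositions 1 and 2

*Proof of Proposition 1:* Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$. Put
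$$J(u)=E\cos(u\omega_1),\qquad\phi(t)=2+J(\sqrt t).$$
The function $\cos\sqrt t$ is entire, and each of its derivatives is bounded on $\mathbb R_+$. The same therefore holds for $\phi$. Moreover, $1\le\phi\le3$ and
$$\phi^{(k)}(0)=(-1)^k\frac{k!}{(2k)!}E\omega_1^{2k}\ne0\qquad(k\ge1).$$
So $\phi$ is $s$-admissible for every $s$.

By rotation invariance, $\phi(\delta\|x-\alpha\|^2)=2+E\cos(\sqrt\delta\,\omega\cdot(x-\alpha))$. By the addition formula for the cosine, its mean over the sphere $\|x\|=u$ is
$$2+J(\sqrt\delta\,u)\,J(\sqrt\delta\,\|\alpha\|).\tag{8}$$

Let $\rho_X$ be the equal mixture of the uniform distributions on the spheres of radii $i/3$, $i=1,2,3$. Choose a unit vector $b\in\mathbb R^3$ orthogonal to $(1,1,1)$ and to $(J(\sqrt\delta\,i/3))_{i=1}^3$. Let $P$ be the polynomial of degree at most two with $P(i^2/9)=b_i$, and set
$$y=f_\rho(x)=\kappa P(\|x\|^2).$$
The coefficients of $P$ are bounded by an absolute constant. Hence a small $\kappa=\kappa(M,r,c_0,d)>0$ ensures both $|y|\le M$ and Assumption 1. We have $\|f_\rho\|_\rho^2=\kappa^2/3=:\varepsilon_1$. By (8), $f_\rho$ is orthogonal to $\mathcal H_\delta$ in $L^2(\rho_X)$.

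Take an orthonormal basis of $\mathcal H_\delta$ modulo its $\rho_X$-null functions, which almost surely vanish on the sample. By the law of large numbers, the empirical Gram matrix tends to $I$, and the empirical inner products with $y$ tend to $0$. The normal equations then give $\|f_{\mathbf z,n,\delta}\|_\rho\to0$ almost surely. Consequently $\|\pi_Mf_{\mathbf z,n,\delta}-f_\rho\|_\rho^2\to\varepsilon_1$ almost surely. ∎

*Proof of Proposition 2:* It suffices to select at most $n$ features whose span satisfies (7), since nondegeneracy was used only there. Up to a uniform error $O(\delta^{\ell+1})$, the feature $\phi(j\delta\|x-\theta\|^2)$ equals
$$P_{j,\theta}(x)=\sum_{k=0}^{\ell}\frac{\phi^{(k)}(0)}{k!}(j\delta)^k\|x-\theta\|^{2k}.$$
The Vandermonde matrix $(j^k)$ is invertible, and no $\phi^{(k)}(0)$ with $k\le\ell$ vanishes. Thus each $\|x-\theta\|^{2k}$, with $k\le\ell$ and $\theta\in\Theta$, is a combination of the $P_{j,\theta}$ with coefficients $O(\delta^{-\ell})$. The two families span the same space $V\subseteq\mathcal P_s$, which does not depend on $\delta$.

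We claim that $\mathcal P_\ell\subseteq V$. Let $V'$ be the span of the functions $\|x\|^{2k}$, $k\le\ell$, and all their derivatives. Applying (6) to $y\mapsto\|x+y\|^{2k}$ shows that $V'\subseteq V$. The identity
$$(2k+2)\,x^{\gamma+e_i}\|x\|^{2k}=\partial_i\big(x^\gamma\|x\|^{2k+2}\big)-\gamma_i\,x^{\gamma-e_i}\|x\|^{2k+2}$$
shows, by induction on $|\gamma|$, that $x^\gamma\|x\|^{2k}\in V'$ whenever $|\gamma|+k\le\ell$. Taking $k=0$ proves the claim.

Among the $P_{j,\theta}$, choose a basis of $V$ whose determinant, in fixed coordinates, has the largest absolute value. It has at most $\dim\mathcal P_s\le n$ members. By Cramer's rule, every $P_{j,\theta}$ has coefficients of modulus at most one in this basis. Each monomial of degree at most $\ell$ therefore has coefficients $O(\delta^{-\ell})$. Replacing the basis polynomials by the corresponding features causes an error $O(\delta^{-\ell}\delta^{\ell+1})=O(\delta)$. This proves (7). ∎
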